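# An Exact Law for the False Change Points of the Normalized Fused LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**—The normalized fused LASSO detects change points consistently when the noise level $\sigma$ vanishes and the regularization parameter $\lambda$ stays fixed. We ask how many false change points it reports when $\lambda$ is instead a multiple $\ell\sigma$ of the noise level. For $N$ samples and $K$ true changes, the answer is asymptotically $(2\rho(\ell)+K)\ln N$, where $\rho$ is an explicit series of Gaussian moments. The squared error obeys a similar exact law. For a constant signal, the logits of the false locations converge to a stationary point process of intensity $\rho(\ell)$. The constants come from an explicit formula for the law of a Brownian motion with drift reflected inside a parabola.

**Index Terms**—Change point detection, normalized fused LASSO, false alarms, taut string, reflected Brownian motion.

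## I. INTRODUCTION

Piecewise constant models are a standard tool for segmenting noisy records. The fused LASSO (FL) [2] fits them by one convex program, but it inserts false steps between true steps of equal sign, however weak the noise [3]. Owrang, Malek-Mohammadi, Proutiere and Jansson [1] removed this defect by scaling the columns of the equivalent LASSO to unit norm. The same weights appear in the group fused LASSO of [4]. The resulting normalized FL (NFL) is consistent as $\sigma\to0$, with $N$ and a suitable $\lambda$ held fixed.

That limit sends $\lambda/\sigma$ to infinity, whereas $\lambda$ is ordinarily a moderate multiple of $\sigma$. How many false change points does NFL then report, and where are they? For a constant signal, the Darling–Erdős theory shows that the first one appears at $\lambda\approx\sigma\sqrt{2\ln\ln N}$ [5], [6]. It does not describe the solution below that level. The limit laws and risk bounds of [7], [8] concern unweighted FL.

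The closest work is on taut strings. Lifshits and Setterqvist [9] proved that the energy of the taut string in a tube of constant width around Brownian motion grows linearly, and estimated the constant by simulation. Schertzer [10] gave a renewal representation, and slowly widening tubes are treated in [11]. NFL corresponds to a tube of half-width $\ell\sqrt t$. This tube is invariant under Brownian scaling, so each $\ell$ has its own constant.

In this paper, we find all of these constants. Let $Z$ be standard normal with density $\varphi$, and for $\ell>0$ put

$$a_k=\mathbb E(\ell+Z)^k,\qquad b_k=\mathbb E\big[(\ell+Z)^k\operatorname{sgn}(\ell+Z)\big],$$

$$\kappa(\ell)=\sum_{k=0}^\infty\Big(\frac{a_k}{b_k}-1\Big),\qquad \rho(\ell)=\kappa(\ell)+\ell\varphi(\ell)\sum_{k=0}^\infty\frac{(-1)^kk!}{b_k^2}.\tag{1}$$

We prove that on a constant signal, NFL with $\lambda=\ell\sigma$ reports asymptotically $2\rho(\ell)\ln N$ change points and has squared error $2\kappa(\ell)\sigma^2\ln N$. We also identify the limiting process of their locations, and extend the count to signals with true changes and to growing $\lambda/\sigma$.

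The proofs use several known devices: the level set description of total variation minimizers [12], the link between truncated variation and reflection [13], Siegmund's duality [14], and Stein's identities for the size of a LASSO model [15], [16]. The term contributed by the true changes reflects the classical logarithmic count of the faces of a convex minorant [17]. To our knowledge, the formulas (1) and the stationary limit are new.

## II. FROM NORMALIZED FUSED LASSO TO REFLECTED BROWNIAN MOTION

### A. Model

We observe $\mathbf y=\mathbf m^*+\sigma\boldsymbol\epsilon$ with $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I_N)$. The NFL estimate is

$$\hat{\mathbf m}=\operatorname*{argmin}_{\mathbf m}\ \frac12\|\mathbf y-\mathbf m\|^2+\lambda\sum_{i=1}^{N-1}w_i|m(i+1)-m(i)|,\qquad w_i=\sqrt{\frac{i(N-i)}N}.$$

Equivalently [1], $\hat{\mathbf m}=\bar y\mathbf 1+\tilde{\mathbf A}\hat{\mathbf x}$, where $\hat{\mathbf x}$ minimizes $\frac12\|\mathbf y-\bar y\mathbf 1-\tilde{\mathbf A}\mathbf x\|^2+\lambda\|\mathbf x\|_1$. Column $i$ of $\tilde{\mathbf A}$, denoted $\tilde{\mathbf a}_i$, is the centered indicator of $\{i+1,\dots,N\}$ divided by $w_i$.

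The true coefficients are $x_i^*=w_i(m^*(i+1)-m^*(i))$. Their support $\mathcal S$ has $K\ge0$ elements, and $z_s=\operatorname{sgn}x_s^*$ for $s\in\mathcal S$. We study the number of false change points,

$$F_N=|\operatorname{supp}(\hat{\mathbf x})\setminus\mathcal S|.$$

Throughout this section, $\ell=\lambda/\sigma$.

### B. A Change of Time

Put $t_i=i/(N-i)$ for $0\le i<N$, as in Doob's transformation of the Brownian bridge [18]. Then $t_i-t_{i-1}\ge1/N$ and $t_{N-1}<N$. Let $\mathcal H\subset L^2(0,\infty)$ consist of the functions that are constant on each cell $(t_{i-1},t_i]$ and vanish beyond $t_{N-1}$. For $v\in\mathcal H$, write $v_i$ for the value on cell $i$, with $v_N=0$.

A direct calculation gives $\tilde{\mathbf a}_i^T\tilde{\mathbf a}_j=\sqrt{t_i/t_j}$ for $i\le j$. Hence $\tilde{\mathbf a}_i\mapsto t_i^{-1/2}1_{(0,t_i]}$ is an isometry from the centered vectors onto $\mathcal H$. It maps the centered noise to a standard Gaussian vector $g\in\mathcal H$. We realize $g$ through a Brownian motion $B$, by $\int_0^{t_i}g=B(t_i)$.

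Let $q$ interpolate linearly between $(0,0)$ and the points $(t_s,z_s\sqrt{t_s})$, $s\in\mathcal S$, and be constant after the last of them. For $K=0$, take $q=0$. Concavity gives $|q(t)|\le\sqrt t$, which is the argument of [1, Lemma 1] in the new time scale. Define

$$c_i^\pm=\sqrt{t_i}\mp q(t_i)\quad(i\notin\mathcal S),\qquad c_s^\pm=0\quad(s\in\mathcal S),$$

$$\mathcal P=\Big\{v\in\mathcal H:\ -c_i^-\le\int_0^{t_i}v\le c_i^+\ \text{ for all }i\Big\}.$$

Let $\theta$ be $g$ minus its projection onto $\ell\mathcal P$, and put $r_i=B(t_i)-\int_0^{t_i}\theta$. The optimality conditions of the projection are $-\ell c_i^-\le r_i\le\ell c_i^+$ and

$$\theta_i>\theta_{i+1}\ \Rightarrow\ r_i=\ell c_i^+,\qquad \theta_i<\theta_{i+1}\ \Rightarrow\ r_i=-\ell c_i^-.\tag{2}$$

**Lemma 1.** *(a) Let $\vartheta=\theta-\ell q'$ and $x_i=x_i^*+\sigma\sqrt{t_i}(\vartheta_i-\vartheta_{i+1})$. If $\operatorname{sgn}x_s=z_s$ for all $s\in\mathcal S$, then $\mathbf x=\hat{\mathbf x}$. In that case the false change points are the jumps of $\theta$ outside $\mathcal S$, and $\|\hat{\mathbf m}-\mathbf m^*\|^2=\sigma^2(N\bar\epsilon^2+\|\vartheta\|^2)$.*

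*(b) For $\mu\ge0$, define the gain of an interval $(t_i,t_j]$ as*

$$B(t_j)-B(t_i)-\mu(t_j-t_i)-\ell c_i^--\ell c_j^+.\tag{3}$$

*Let $V(\mu)$ be the largest total gain of a possibly empty family of disjoint intervals. Then*

$$V(\mu)=\int(\theta-\mu)_+,\qquad\text{and so}\qquad\int\theta_+^2=2\int_0^\infty V(\mu)\,d\mu.\tag{4}$$

*Proof.* (a) The inner product of $\tilde{\mathbf a}_i$ with the residual of $\mathbf x$ is $\sigma t_i^{-1/2}(r_i+\ell q(t_i))$. It lies in $[-\lambda,\lambda]$ and equals $\lambda z_s$ on $\mathcal S$. By (2), it equals $\lambda\operatorname{sgn}x_i$ at every other nonzero $x_i$. These conditions characterize the unique LASSO solution. The last assertion follows from the isometry, since $q'$ jumps only on $\mathcal S$.

(b) The gain equals

$$\int_{t_i}^{t_j}(\theta-\mu)-(\ell c_j^+-r_j)-(r_i+\ell c_i^-).$$

Both subtracted terms are nonnegative. By (2), both vanish for each component of $\{\theta>\mu\}$. ∎

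### C. The Series

Define $P_k(x)=\int_0^\infty z^k\varphi(z-x)\,dz$ and $P_k^\pm=P_k(\pm\ell)$. Then

$$a_k=P_k^++(-1)^kP_k^-,\qquad b_k=P_k^+-(-1)^kP_k^->0.$$

With $\Lambda_k=\frac12\ln(P_k^+/P_k^-)$, the ratio $a_k/b_k$ is $\coth\Lambda_k$ for even $k$ and $\tanh\Lambda_k$ for odd $k$.

**Lemma 2.** *For all $k\ge0$,*

$$P_k'(x)P_k(-x)+P_k(x)P_k'(-x)=k!\,\varphi(x),\tag{5}$$

$$\sqrt{k+\ell^2/4}\le\Lambda_k'(\ell)\le\sqrt{k+1+\ell^2/4}.\tag{6}$$

*Both series in (1) converge absolutely, $\kappa$ is continuously differentiable, $\kappa(\ell)\to0$ as $\ell\to\infty$, and $\rho=\kappa-\ell\kappa'/2$.*

*Proof.* We have $P_k'=P_{k+1}-xP_k=kP_{k-1}$, where the last expression is read as $\varphi$ when $k=0$. The left side of (5) therefore equals

$$W_k=P_{k+1}(x)P_k(-x)+P_k(x)P_{k+1}(-x),$$

and it also equals $kW_{k-1}$ for $k\ge1$. Since $W_0=\varphi$, (5) follows.

By the Cauchy–Schwarz inequality, $R_k=P_{k+1}/P_k$ increases with $k$. The recursion then gives $x+k/R_k\le R_k\le x+(k+1)/R_k$, that is,

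$$\sqrt{k+x^2/4}\le R_k(x)-x/2\le\sqrt{k+1+x^2/4}.$$

As $2\Lambda_k'=R_k(\ell)+R_k(-\ell)$, this proves (6).

In particular $\Lambda_k\ge\max(\ell\sqrt k,\ell^2/4)$. So the series for $\kappa$ and its termwise derivative converge absolutely and locally uniformly, and $\kappa$ vanishes at infinity. Finally, (5) gives $(a_k/b_k)'=-2(-1)^kk!\,\varphi(\ell)/b_k^2$. ∎

### D. Brownian Motion Inside a Parabola

The continuous counterpart of $V$ for a constant signal is

$$U(\mu,\ell)=\sup\sum\big[B(v)-B(u)-\mu(v-u)-\ell\sqrt u-\ell\sqrt v\big].$$

The supremum is over finite families of disjoint intervals $(u,v]\subset(0,\infty)$. The next lemma is the central computation.

**Lemma 3.** *For $\mu,\ell>0$, we have $\mathbb E\,U(\mu,\ell)=\kappa(\ell)/(2\mu)$.*

*Proof.* By Brownian scaling we may take $\mu=1$. Put $Y(t)=B(t)-t$ and $c(t)=\ell\sqrt t$.

*Step 1: reflection.* Fix $0<\delta<T$. The Skorokhod problem between continuous, separated barriers has a unique solution [19]. Thus there is a continuous adapted process $X$ on $[\delta,T]$ with

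$$X(\delta)=-c(\delta),\qquad|X|\le c,\qquad dX=dY-dL^++dL^-,$$

where $L^\pm$ are continuous and nondecreasing, start from zero, and increase only when $X=\pm c$. For $\delta\le u<v\le T$,

$$Y(v)-Y(u)-c(u)-c(v)\le L^+(v)-L^+(u).$$

The visits of $X$ to the two barriers form finitely many alternating runs. For each run of upper visits, let $v$ be its last visit and $u$ the last lower visit before the run. These intervals give equality and carry all of $dL^+$. Hence $L^+(T)$ is the supremum defining $U(1,\ell)$, restricted to $[\delta,T]$. It increases to $U(1,\ell)$ as $\delta\downarrow0$ and $T\uparrow\infty$.

*Step 2: an explicit solution of the forward equation.* Define

$$u_k(x)=\frac{(-1)^k}{b_k}\big[P_k^+P_k(-x)-P_k^-P_k(x)\big],$$

$$G(t,x)=e^{-x-t/2}\sum_{k=0}^\infty\frac{t^{k/2}}{k!}\,u_k\Big(\frac x{\sqrt t}\Big).\tag{7}$$

The ratios $P_k^\pm/b_k$ are bounded in $k$. On compact sets, $P_k$ and each of its derivatives are $O(C^k\sqrt{k!})$. So $G$ is smooth for $t>0$, may be differentiated termwise, and is bounded on $\{|x|\le c(t),\ t\le T\}$. Each function $t^{k/2}P_k(\pm x/\sqrt t)$ is a convolution with the heat kernel. Therefore

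$$G_t=\tfrac12G_{xx}+G_x.\tag{8}$$

From $a_kb_k=(P_k^+)^2-(P_k^-)^2$ and (5),

$$u_k(\ell)=0,\qquad u_k(-\ell)=\mathbb E(Z-\ell)^k,\qquad u_k'(\ell)=-\frac{(-1)^kk!\,\varphi(\ell)}{b_k}.\tag{9}$$

Consequently $G(t,c(t))=0$ and $G(t,-c(t))=1$.

*Step 3: the law of $X$.* Fix $t$ and $|x|<c(t)$. Run the path $\xi(s)=x-Y(t)+Y(s)$ backward from $s=t$, and let $\tau$ be the time at which it first meets a barrier. Since $\xi(0)\ne0$ almost surely, $\tau>0$.

In reversed time $\xi$ is a Brownian motion with drift $+1$. By (8), $G(s,\xi(s))$ stopped at $\tau$ is a bounded martingale in that direction. Thus

$$G(t,x)=\Pr\big(\xi(\tau)=-c(\tau)\big).$$

Suppose $\tau>\delta$. On $(\tau,t]$ the path $\xi$ is strictly between the barriers. So $X-\xi$ is nondecreasing while negative and nonincreasing while positive. Hence $\xi(\tau)=-c(\tau)$ implies $X(t)\ge x$, and $\xi(\tau)=c(\tau)$ implies $X(t)\le x$. As $\delta\downarrow0$, the law of $X(t)$ therefore converges to the law on $[-c(t),c(t)]$ with density $p=-G_x$.

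*Step 4: the mean of $L^+$.* Let $\psi(t,x)=(x+c(t))^2/(4c(t))$. Then $\psi_x$ is $1$ on the upper barrier and $0$ on the lower one. Put $\mathcal L\psi=\psi_t+\frac12\psi_{xx}-\psi_x$. Itô's formula gives

$$\mathbb EL^+(T)=\int_\delta^T\mathbb E\,\mathcal L\psi(t,X(t))\,dt-\mathbb E\,\psi(T,X(T)).\tag{10}$$

Between the barriers, $\psi=O(\sqrt t)$ and $\mathcal L\psi=O(1+t^{-1/2})$. We may therefore let $\delta\downarrow0$ and compute the expectations with the density $p$.

Differentiating the boundary values of $G$ and using (8) gives $\frac12p_x+p\pm c'p=0$ at $x=\pm c$. Integration by parts then yields

$$\frac d{dt}\int_{-c}^c\psi p\,dx=\int_{-c}^c(\mathcal L\psi)\,p\,dx-\frac12p(t,c(t)).$$

So the limit of (10) is $\frac12\int_0^Tp(t,c(t))\,dt$. Let $T\to\infty$, use (7) and (9), and substitute $z=\sqrt t$:

$$\mathbb E\,U(1,\ell)=\int_0^\infty\varphi(z+\ell)\sum_k\frac{(-z)^k}{b_k}\,dz=\sum_k\frac{(-1)^kP_k^-}{b_k}=\frac{\kappa(\ell)}2.$$

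The absolute convergence in Lemma 2 justifies exchanging the sum and the integral. ∎

## III. PERFORMANCE ANALYSIS OF NFL

Lemmas 1 and 3 will give the energy $\|\theta\|^2$. To pass from energy to counts, note that $g\mapsto\theta$ is 1-Lipschitz and piecewise affine. Almost everywhere, its Jacobian $J$ is the orthogonal projection onto the span of those $1_{(0,t_i]}$ for which $i\in\mathcal S$ or $\theta_i\ne\theta_{i+1}$.

For a Lipschitz map $f$, Stein's identity says that $\langle g,f(g)\rangle-\operatorname{div}f(g)$ has mean zero. By [16], its second moment is $\mathbb E\|f\|^2+\mathbb E\operatorname{tr}[(\nabla f)^2]$. Take $f=\Pi\theta$, where $\Pi$ is a fixed orthogonal projection of $\mathcal H$. Since $\operatorname{tr}[(\Pi J)^2]\le\operatorname{tr}(\Pi J)$, we get

$$\begin{aligned}\mathbb E\operatorname{tr}(\Pi J)&=\mathbb E\langle g,\Pi\theta\rangle,\\ \mathbb E\big[\operatorname{tr}(\Pi J)-\langle g,\Pi\theta\rangle\big]^2&\le\mathbb E\|\Pi\theta\|^2+\mathbb E\operatorname{tr}(\Pi J).\end{aligned}\tag{11}$$

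### A. The Number of False Change Points

We set $\kappa(\infty)=\rho(\infty)=0$.

**Theorem 1.** *Let $N\to\infty$, with $K\ge0$ steps of fixed nonzero sizes whose relative positions $s/N$ converge to distinct points of $(0,1)$. If $K\ge1$, let $\sigma\to0$ at any rate. Suppose that $\ell_N=\lambda/\sigma$ satisfies*

$$\ell_N\to\ell\in(0,\infty],\qquad\frac{\ln\ell_N}{\ln N}\to\alpha\in[0,\tfrac12).$$

*Then $\Pr(\mathcal S\subset\operatorname{supp}\hat{\mathbf x})\to1$ and, in probability,*

$$\frac{F_N}{\ln N}\to2\rho(\ell)+K(1-2\alpha).\tag{12}$$

*If $\ell<\infty$, then also, in probability,*

$$\frac{\|\hat{\mathbf m}-\mathbf m^*\|^2}{\sigma^2\ln N}\to2\kappa(\ell)+K.\tag{13}$$

*For $K=0$, these limits hold in $L^1$.*

*Proof.* We use Section II-B with $\ell_N$ in place of $\ell$, and first show that

$$\frac{\mathbb E\|\theta\|^2}{\ln N}\to2\kappa(\ell)+K(1-2\alpha).\tag{14}$$

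Changing the signs of $B$ and of all $z_s$ changes the sign of $\theta$. So the bounds below for $\theta_+$ hold equally for $\theta_-$.

*Step 1: upper bound.* Fix $0<\ell_0<\ell$ and let $N$ be large. The constants $C,\gamma>0$ depend only on $\ell_0$ and the limiting positions. The slope and total variation of $q$ are bounded.

Call an interval *special at $s$* if it starts at $t_s$ and $z_s=1$, or ends at $t_s$ and $z_s=-1$. A disjoint family has at most one special interval for each $s$. Since $c_i^\pm\ge0$, the gain of a nonspecial interval is at most

$$B(t_j)-B(t_i)-\mu(t_j-t_i)-\ell_0\sqrt{t_i}-\ell_0\sqrt{t_j}+\ell_0[q(t_j)-q(t_i)].\tag{15}$$

The gain of a special interval exceeds (15) by at most a constant. For a special interval of length $d\le\gamma$, strict concavity of the square root gives

$$\gamma d\le c_i^-+c_j^+\le Cd.\tag{16}$$

We consider four ranges of $\mu$.

- For $\mu\le N^{-1/2}$, (4) gives $V(\mu)\le\sqrt N\|\theta\|$.

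- For $N^{-1/2}\le\mu\le2C$, (15) gives $V(\mu)\le U(\mu,\ell_0)+C$.

- For $2C\le\mu\le\sqrt N$, the nonspecial intervals contribute at most $U(\mu-C,\ell_0)$. Recall that $\sup_t(B(t)-\mu t)$ is exponential with mean $1/(2\mu)$. We treat special intervals of length at most $\gamma$ by (16), and longer ones by the inequality $x_+\le e^{\mu x}/\mu$. With Lemma 3, this gives
$$\mathbb EV(\mu)\le\frac{\kappa(\ell_0)}{2(\mu-C)}+\frac K{2(\mu+\gamma\ell_N)}+\frac{2K}\mu e^{-\gamma\mu^2/2}.$$

- For $\mu\ge\sqrt N$, we sum the positive parts of all gains. Using $x_+\le2e^{\mu x/2}/\mu$, a nonspecial interval contributes in mean at most
$$\frac2\mu\exp\Big(-\frac{\mu^2(j-i)}{8N}-\frac{\mu\ell_0}2\sqrt{\frac jN}\Big).$$
A special interval obeys the same bound without the last term. Summation gives
$$\mathbb EV(\mu)\le\frac C\mu e^{-\mu^2/(8N)}.\tag{17}$$

Integrating over the four ranges and using (4), we obtain

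$$\mathbb E\|\theta\|^2\le4\,\mathbb E\|\theta\|+\big[2\kappa(\ell_0)+K(1-2\alpha)+o(1)\big]\ln N.$$

This forces $\mathbb E\|\theta\|=O(\sqrt{\ln N})$. Letting $\ell_0\uparrow\ell$ proves the upper bound in (14).

*Step 2: lower bound.* Take $\mu=N^\beta$ with $0<|\beta|<\frac12$, and fix $M>1$. Multiply time by $\mu^2$ and space by $\mu$. The rescaled grid becomes dense in $[1/M,M]$, and at the corresponding grid points $c_i^\pm/\sqrt{t_i}\to1$.

Any finite family of intervals in $[1/M,M]$ can thus be approximated by grid intervals. If $\ell<\infty$, Fatou's lemma and Lemma 3 show that these intervals contribute at least $\kappa(\ell)/2-o_M(1)$ to $\liminf_N\mu\,\mathbb EV(\mu)$.

If $\beta>\alpha$, add for each $s$ the best special interval of length at most $M/\mu^2$, provided its gain is positive. For large $N$, these intervals are disjoint from each other and from the previous ones. Near $t_s$ the mesh is $O(1/N)=o(\mu^{-2})$. By (16), their penalties are $O(\ell_N/\mu^2)=o(1/\mu)$. Each therefore adds

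$$\mathbb E\max_{t\le M}(B(t)-t)=\tfrac12-o_M(1).$$

Letting $M\to\infty$ gives

$$\liminf_N\mu\,\mathbb EV(\mu)\ge\frac{\kappa(\ell)}2+\frac K2\,1_{\{\beta>\alpha\}}.$$

Since $d\mu=\mu\ln N\,d\beta$, Fatou's lemma in $\beta$ and (4) complete the proof of (14).

*Step 3: counting jumps.* The function $\|\theta\|=\operatorname{dist}(g,\ell_N\mathcal P)$ is 1-Lipschitz in $g$, so its variance is at most one. Hence $\|\theta\|^2/\ln N$ converges in $L^1$ to the limit in (14).

For $x>0$, let $\Psi_N(x)=\frac12\operatorname{dist}^2(xg,\ell_N\mathcal P)$. This function is convex, and $\Psi_N'(1)=\langle g,\theta\rangle$. Applying the previous conclusion with $\ell_N/x$ in place of $\ell_N$ gives

$$\frac{\Psi_N(x)}{\ln N}\to x^2\Big[\kappa(\ell/x)+\frac K2(1-2\alpha)\Big]\quad\text{in }L^1.$$

By Lemma 2, the limit has derivative $2\rho(\ell)+K(1-2\alpha)$ at $x=1$. Convexity places $\Psi_N'(1)$ between the left and right difference quotients. So $\langle g,\theta\rangle/\ln N$ converges in $L^1$ to this derivative.

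By (11) with $\Pi=I$, the difference $\operatorname{tr}J-\langle g,\theta\rangle$ has second moment $O(\ln N)$. Thus $\operatorname{tr}J/\ln N$ has the same $L^1$ limit. The number of jumps of $\theta$ outside $\mathcal S$ is $\operatorname{tr}J-K$.

*Step 4: returning to NFL.* Cells have length at least $1/N$, so (4) gives $\max_i\theta_i\le\sqrt N+NV(\sqrt N)$. By (17) and symmetry, $\mathbb E\|\theta\|_\infty=O(\sqrt N)$.

Now $|x_s^*|$ is of order $\sqrt N$, $\ell_N=o(\sqrt N)$ and $\sigma\to0$. Hence the sign condition of Lemma 1(a) holds with probability tending to one. For $K=0$ it is vacuous. That lemma gives all the claims, since $\ell_N\|q'\|=O(1)$ when $\ell<\infty$. ∎

The experiments in [1] include the tuning $\lambda\approx\sigma\sqrt{2\ln N}$ and find that it performs poorly. This is the case $\ell=\infty$, $\alpha=0$ of Theorem 1. It produces asymptotically $\ln N$ false change points per true one, however small the noise.

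### B. The Location of False Change Points

**Theorem 2.** *Let $\mathbf m^*$ be constant and $\lambda=\ell\sigma$, with $\ell\in(0,\infty)$ fixed. There is a simple stationary point process $\Xi_\ell$ on $\mathbb R$, of intensity $\rho(\ell)$, such that*

$$\Big\{\ln\frac i{N-i}-u_N:\ \hat x_i\ne0\Big\}\ \longrightarrow\ \Xi_\ell$$

*in distribution, for every sequence $u_N$ with $\ln N-|u_N|\to\infty$. The mean counts in bounded intervals also converge.*

*Proof.* For $K=0$, the definition of $\theta$, Lemma 1(b) and (11) apply to any finite grid. By Brownian scaling, the shift $u_N$ amounts to multiplying the grid by $e^{-u_N}$. We therefore fix one Brownian motion and consider any sequence of finite grids that becomes dense in $(0,\infty)$.

Let $h_N(t)=\int_0^t\theta$ for the $N$th grid. Its kinks are the change points. By (2), concave kinks lie on the curve $B(t)-\ell\sqrt t$ and convex kinks lie on $B(t)+\ell\sqrt t$.

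*Step 1: convergence of $h_N$.* On a compact subinterval of $(0,\infty)$, we have $|B-h_N|\le\ell\sqrt t+\eta_N$, with an interpolation error $\eta_N\to0$. Put $d=h_N-h_{N'}$ and $\eta=\max(\eta_N,\eta_{N'})$. At a concave kink of $h_N$ or a convex kink of $h_{N'}$, we have $d\le\eta$. So $d$ is convex on each component of $\{d>\eta\}$. It follows that $d\le\eta$ between any two concave kinks of $h_N$.

For $t=4^n$, $n\in\mathbb Z$, the events

$$B(2t)-\tfrac12[B(t)+B(3t)]>4\ell\sqrt t$$

are independent and have the same positive probability. Almost surely they occur for arbitrarily small and arbitrarily large $t$. Each forces a concave kink of $h_N$ in $(t,3t)$ for all large $N$.

Exchanging the roles of $N$ and $N'$, we conclude that $h_N$ converges locally uniformly, almost surely, to a function $h$. Interlacing two grid sequences shows that $h$ does not depend on the sequence. Hence the map $B\mapsto h$ commutes with Brownian scaling.

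*Step 2: bounds valid for all grids.* Fix a compact interval $I\subset(0,\infty)$ and let

$$H=\sup_{0\le u<v,\ u\le\max I}\frac{|B(v)-B(u)|}{(v-u)^{1/3}+(v-u)}.$$

This is an almost surely finite Gaussian supremum, so it has all moments.

Let $\mu\ge0$, and suppose that a component of $\{\theta>\mu\}$ or $\{\theta<-\mu\}$ has length $\delta$ and meets $I$. The proof of Lemma 1(b) gives

$$\mu\delta+\ell\sqrt{\min I}\le H(\delta^{1/3}+\delta).$$

So $1/\delta$ and $\mu$ are bounded by polynomials in $H$. This bounds both the range of $\theta$ on $I$ and the number of crossings of each level. Consequently, $\sup_I|\theta|$ plus the total variation of $\theta$ on $I$ is at most a variable $\Theta$ that has all moments and does not depend on the grid.

We now apply (11) twice, using

$$\operatorname{tr}(\Pi J)=\sum_A\frac{\|\Pi1_A\|^2}{|A|},$$

where $A$ ranges over the bounded maximal intervals of constancy of $\theta$.

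First, let $\Pi$ restrict functions to the cells contained in $I$. The number of kinks in $I$ is at most $1+\operatorname{tr}(\Pi J)$. Summation by parts gives $|\langle g,\Pi\theta\rangle|\le2\Theta\sup_I|B|$, and $\|\Pi\theta\|^2\le|I|\Theta^2$. By (11), the number of kinks in $I$ is bounded in $L^2$, uniformly over all grids.

Second, fix a small $\eta>0$. For large $N$, group these cells into blocks with lengths in $[\eta,2\eta]$. Let $\Pi$ restrict as before and then subtract the mean on each block. Every $A\subset I$ with $|A|\le\eta/2$ contributes at least $1-|A|/\eta\ge\frac12$ to the trace.

The primitive of $\Pi g$ vanishes at the block endpoints and is bounded by $\omega(2\eta)$, where $\omega$ is the modulus of continuity of $B$ on $I$. Summation by parts and (11) give

$$\limsup_N\Pr(\text{two kinks in }I\text{ are within }\eta/2)\le2\,\mathbb E[\Theta\,\omega(2\eta)].\tag{18}$$

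The right side tends to zero with $\eta$.

*Step 3: convergence of the kinks.* By the $L^2$ bound and Fatou's lemma, $h$ is almost surely piecewise linear with locally finitely many kinks. By Step 1, these accumulate at both $0$ and $\infty$. Each kink of $h$ is a limit of kinks of $h_N$ of the same type. Conversely, every limit point of kinks of $h_N$ is a contact point, meaning that $|B-h|=\ell\sqrt t$ there.

We claim that every contact point is almost surely a kink. Otherwise one linear piece of $h$, of slope $\mu$, contains three contact points, two of them its endpoints. At each of these, its line locally supports the relevant curve. There are then disjoint closed intervals $I_1<I_2<I_3$ with rational endpoints such that $\Gamma_1(\mu)=\Gamma_2(\mu)=\Gamma_3(\mu)$, where each $\Gamma_k(\mu)$ is one of

$$\max_{t\in I_k}\big(B(t)-\ell\sqrt t-\mu t\big),\qquad\min_{t\in I_k}\big(B(t)+\ell\sqrt t-\mu t\big).$$

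The function $\Gamma_1-\Gamma_2$ is strictly increasing. So the first equality determines $\mu$ from the path up to the end of $I_2$. Given that path, $\Gamma_3(\mu)$ has a continuous law, because it includes the independent increment of $B$ between $I_2$ and $I_3$. The event has probability zero, and a countable union proves the claim.

By the claim and (18), the kinks of $h_N$ converge in probability, as a point process, to those of $h$. Let $\Xi_\ell$ consist of the logarithms of the latter. It is stationary by Step 1. The $L^2$ bound gives convergence of the mean counts.

*Step 4: the intensity.* Return to the NFL grid. By Step 2 and scaling, the mean number of change points with $\ln t_i\in[u,u+1)$ is bounded uniformly in $u$ and $N$. By Step 3, it tends to the intensity $\rho^*$ of $\Xi_\ell$ whenever $\ln N-|u|\to\infty$. Summing over $u$ gives $\mathbb EF_N/\ln N\to2\rho^*$. Theorem 1 identifies $\rho^*=\rho(\ell)$. ∎

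For a constant signal, the mean number of false change points between $\delta N$ and $(1-\delta)N$ therefore tends to the finite limit $2\rho(\ell)\ln((1-\delta)/\delta)$. The logarithmic growth comes entirely from the two ends of the record. Asymptotically, half of the expected count falls within $\sqrt N$ samples of an end.

## IV. EVALUATION OF THE CONSTANTS

**Proposition 1.** *As $\ell\to0$, we have $\kappa(\ell)\sim\pi^2/(24\ell^2)$ and $\rho(\ell)\sim\pi^2/(12\ell^2)$. As $\ell\to\infty$, we have $\rho(\ell)\sim\ell\varphi(\ell)$.*

*Proof.* Write

$$\frac{a_k}{b_k}-1=\frac2{e^{4\Lambda_k}-1}+\frac{(-1)^k}{\sinh2\Lambda_k}.$$

By (6), $\Lambda_k$ increases with $k$, and $\ell\sqrt k\le\Lambda_k\le\ell\sqrt{k+2}$ for $\ell\le2$. Also $\Lambda_0\sim\ell\sqrt{2/\pi}$ as $\ell\to0$. The alternating terms therefore sum to $O(1/\ell)$. The sum of the others is asymptotic to

$$\frac1{\ell^2}\int_0^\infty\frac{2\,dx}{e^{4\sqrt x}-1}=\frac{\pi^2}{24\ell^2}.$$

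Since $U(1,\ell)$ is a supremum of affine functions of $\ell$, Lemma 3 shows that $\kappa$ is convex. Hence $-\ell\kappa'\sim2\kappa$, which gives $\rho\sim2\kappa$.

For large $\ell$, we have $b_k\ge P_k^+/2$ for all $k$. Moreover, $P_k^+$ increases with $\ell$ and is unbounded for $k\ge1$, while $P_k^-/\varphi(\ell)$ decreases. Thus $\kappa(\ell)=O(\varphi(\ell))$. By dominated convergence, the second series in (1) tends to one. ∎

The small-$\ell$ limit corresponds to an energy constant $\pi/\sqrt{24}\approx0.641$ in the normalization of [9], where simulation gave about $0.63$.

Both $a_k$ and $b_k$ satisfy the recursion $v_{k+1}=\ell v_k+kv_{k-1}$ for $k\ge1$. The initial values are $a_0=1$, $a_1=\ell$, $b_0=\Pr(|Z|<\ell)$ and $b_1=\ell b_0+2\varphi(\ell)$. Summing (1) gives the following rounded values.

| $\ell=\lambda/\sigma$ | $\kappa(\ell)$ | $\rho(\ell)$ | $\pi^2/(12\ell^2)$ | $\ell\varphi(\ell)$ |
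|---|---|---|---|---|
| 1 | 0.377 | 0.815 | 0.822 | 0.242 |
| 2 | 0.0410 | 0.139 | 0.206 | 0.108 |
| 3 | 0.00249 | 0.0146 | 0.0914 | 0.0133 |

## V. CONCLUSION

Normalizing the fused LASSO gives it a scale invariance that makes its errors exactly computable. With $\lambda=\ell\sigma$, its false change points on a constant signal are asymptotically stationary in the logit of the position, and their intensity is the explicit series $\rho(\ell)$. In weak noise, each true change adds about $\ln(N/\ell^2)$ more. These results give the leading order in $N$. The fluctuations of the count and the corrections at moderate $N$ remain to be determined.
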